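# Model Checking Monadic LO Specifications with Linear Equality

Claude

*Autonomous unpublished manuscript*

## Abstract

LO$_\forall$ is a fragment of first order linear logic that combines multiset rewriting, additive conjunction and the generation of fresh names. Bozzano, Delzanno and Martelli showed that provability is decidable for function-free programs whose predicates have arity at most one. We add equality to their fragment, as one binary predicate subject to *linear* symmetry and transitivity clauses. Reflexivity and substitutivity are optional. Programs may create and consume equations freely, so configurations are arbitrary labelled multigraphs.

We prove that provability remains decidable, even when clause bodies are tensor products of goals. The procedure is a bottom-up evaluation whose termination rests on the Robertson–Seymour immersion theorem. We then prove that no decision procedure for this problem is provably total in $\Pi^1_1\text{-CA}_0$. In particular, the problem lies outside the complexity class $\mathbf F_{\varepsilon_0}$. This lower bound already holds for rewrite rules with a single unary predicate. Provability is undecidable if symmetry or transitivity is dropped, or if two independent equalities are allowed.

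## 1 Introduction

Safety properties of many infinite-state systems can be decided by backward analysis. One represents upward-closed sets of configurations by their minimal elements and adds predecessors until nothing changes. The computation stops when the configurations are well quasi-ordered (Abdulla et al. 1996; Finkel and Schnoebelen 2001).

Bozzano, Delzanno and Martelli (2004) carried this method over to first order linear logic. Their language LO$_\forall$ adds universally quantified goals to LO (Andreoli and Pareschi 1991). Their bottom-up evaluation terminates on *monadic* programs, which have no function symbols and only predicates of arity at most one. A monadic atom can attach a property to a name, but it cannot relate two names. In classical logic, the monadic class remains decidable when equality is added (Löwenheim 1915). In this paper we ask what equality does to monadic LO$_\forall$.

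**Linear Logic and Rewriting.** In LO, a multiset of atoms describes a configuration, and a clause $H\circ\!\!-\,G$ replaces the atoms of $H$ by those of $G$. The connective ⅋ builds multisets, $\forall$ creates a name, and $\&$ splits a computation into two branches that must both succeed. A branch succeeds when it reaches $\top$. Provability thus generalizes coverability in Petri nets.

**Equality as a Resource.** Written as LO clauses, symmetry and transitivity are

$$x\approx y\ \circ\!\!-\ y\approx x,\qquad\qquad x\approx y\ ⅋\ y\approx z\ \circ\!\!-\ x\approx z .$$

Since there is no contraction, each equation can be used only once. The equations of a configuration therefore form a multigraph, which carries much more information than an equivalence relation. They behave like unit connections in a switched network: two adjacent connections can be spliced, and both are used up in the process.

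Graph theorists call this splicing *lifting*. Lifting and deletion generate the (weak) *immersion* ordering on multigraphs. In LO, transitivity provides lifting and weakening provides deletion. Both of our main theorems come from this observation.

**Our Contribution.** We consider function-free programs over predicates of arity at most one and the predicate $\approx$. As in LO$_\forall$, the constant $\mathbf 1$ is not allowed.

1. For programs containing the two clauses above, a finite representation of all provable facts is computable, so provability is decidable (Theorem 5.5). The other clauses may use $\approx$ without restriction, and their bodies may be tensor products of goals. For each fixed program, provability of facts is decidable in polynomial time.

2. When the program is part of the input, no decision procedure is provably total in $\Pi^1_1\text{-CA}_0$, the strongest of the five standard systems of reverse mathematics (Theorem 7.5). Hence no provably total function of that system bounds the running time. This holds with one unary predicate, without $\&$ or $\otimes$, and with or without reflexivity and substitutivity.

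3. Provability is undecidable without symmetry, without transitivity, or with two independent equalities (Theorem 8.1).

The second result shows that a very strong termination argument is unavoidable in the first. For comparison, propositional affine logic is TOWER-complete (Lazić and Schmitz 2015). The hardest problems in the catalogue of Schmitz (2016) are complete for $\mathbf F_{\varepsilon_0}$, the level that corresponds to Peano arithmetic.

### 1.1 Outline of the Paper

Section 2 reviews earlier work and Section 3 defines the language. Section 4 introduces the fixpoint semantics and the immersion ordering, and Section 5 makes the semantics effective. Section 6 embeds a class of lossy term machines into the logic. Section 7 uses these machines for the lower bound, and Section 8 uses them for the undecidability results. Section 9 concludes. Notation is collected in Appendix A, and three lemmas are proved in Appendix B.

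## 2 Related Works

The closest logical results are the decidability of monadic LO$_\forall$ (Bozzano et al. 2004) and of propositional affine logic (Kopylov 1995). Clauses with tensor bodies come from LinLog (Andreoli 1992). Equality that cannot be duplicated goes back to Lawvere (1973), who read the triangle inequality as transitivity. Dagnino and Pasquali (2022) study it in linear logic.

Monadic rewrite rules with fresh names are closely related to $\nu$-Petri nets, whose coverability problem is $\mathbf F_{\omega\cdot2}$-complete (Lazić and Schmitz 2016). Relations between names can be handled when the depth of configurations is bounded (Meyer 2008). Coverability is then $\mathbf F_{\varepsilon_0}$-complete (Balasubramanian 2022), and Balasubramanian and Schmidt (2026) give bounds for fixed depths. Priority channel systems are also $\mathbf F_{\varepsilon_0}$-complete (Haase et al. 2014).

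Joshi and König (2008) used the graph minor theorem to decide coverability for graph transformation systems that contain edge contraction rules. Our termination argument follows theirs, with immersions in place of minors. Additive conjunction raises a further difficulty, because upward-closed sets must be intersected effectively. For this we adapt the bounded-treewidth method of Adler et al. (2008), which Giannopoulou et al. (2014) transferred to immersions. We combine it with basis construction in the style of Valk and Jantzen (1985).

Our lower bound computes a large number, uses it as a budget, and then undoes the computation. This scheme is due to Urquhart (1999) and Schnoebelen (2010), and Haase et al. (2014) carried it to $\varepsilon_0$. We apply it to the hydras of Buchholz (1987), ordered by Friedman's gap embedding (Simpson 1985). Friedman et al. (1987) related gap embeddings to graph minors, and Krombholz and Rathjen (2020) suggested representing gap labels by parallel edges. These last two works concern the strength of well quasi-ordering theorems. A lower bound for a decision problem also requires computations that remain sound under arbitrary liftings, and we construct these in Sections 6 and 7.

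## 3 The Language LO with Equality

A *signature* has finitely many constants, finitely many predicates of arity at most one, and the binary predicate $\approx$. We also fix an infinite set of *names*. The arguments of an atom $A$ are variables, constants or names. A *fact* is a finite multiset of atoms without variables.

**Definition 3.1 (Programs).** Goals and heads are given by

$$G::=A\mid\top\mid\bot\mid G\,⅋\,G\mid G\,\&\,G\mid\forall x.G,\qquad H::=\bot\mid A\,⅋\cdots⅋\,A .$$

A *clause* has the form $H\circ\!\!-\,G_1\otimes\cdots\otimes G_s$ with $s\ge1$. It contains no names, and its free variables are universally quantified. A *program* is a finite set of clauses. A *rewrite program* has only clauses of the forms $H\circ\!\!-\,\forall\bar z.H'$ and $H\circ\!\!-\,\top$.

We identify a head with the multiset of its atoms.

**Definition 3.2 (Provability).** Let $\Delta$ range over multisets of closed goals. The proof rules are

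$$\frac{}{P\vdash\top,\Delta}\qquad\frac{P\vdash\Delta}{P\vdash\bot,\Delta}\qquad\frac{P\vdash G,G',\Delta}{P\vdash G\,⅋\,G',\Delta}\qquad\frac{P\vdash G,\Delta\quad P\vdash G',\Delta}{P\vdash G\,\&\,G',\Delta}$$

$$\frac{P\vdash G[c/x],\Delta}{P\vdash\forall x.G,\Delta}\qquad\qquad\frac{P\vdash G_1\theta,\mathcal C_1\quad\cdots\quad P\vdash G_s\theta,\mathcal C_s}{P\vdash H\theta,\mathcal C_1,\dots,\mathcal C_s}\ (bc)$$

Here $c$ is a name that does not occur in the conclusion. In $bc$, the clause $H\circ\!\!-\,G_1\otimes\cdots\otimes G_s$ belongs to $P$, the $\mathcal C_j$ are facts, and $\theta$ maps the free variables of the clause to constants and names. We write $O(P)$ for the set of provable facts.

For $s=1$ this is the non-ground system of Bozzano et al. (2004), with names standing for both free variables and eigenvariables. By induction on proofs, provability is invariant under permutations of names and is preserved by adding atoms (*weakening*).

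**Definition 3.3 (Equality Clauses).** The *equality clauses* are the following, where $p$ ranges over the unary predicates:

$$\begin{array}{ll}(\mathit{sym})\quad x\approx y\ \circ\!\!-\ y\approx x\qquad&(\mathit{trans})\quad x\approx y\ ⅋\ y\approx z\ \circ\!\!-\ x\approx z\\[2pt] (\mathit{refl})\quad \bot\ \circ\!\!-\ x\approx x&(\mathit{subst})\quad p(x)\ ⅋\ x\approx y\ \circ\!\!-\ p(y).\end{array}$$

A *program with equality* is a program that contains *sym* and *trans*.

As usual in LO, resources appear in dual form. For instance, *trans* is the dual of the axiom $x\approx y\otimes y\approx z\multimap x\approx z$.

## 4 A Bottom-up Semantics Modulo Immersion

### 4.1 Fixpoint Semantics

An *interpretation* is a set of facts closed under permutations of names. Given a closed goal $G$, rename its bound variables apart, replace them by distinct new names, and erase the quantifiers. The *components* of $G$ are then defined by

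$$\mathit{cp}(A)=\{\{A\}\},\qquad\mathit{cp}(\bot)=\{\epsilon\},\qquad\mathit{cp}(\top)=\emptyset,$$

$$\mathit{cp}(G\,\&\,G')=\mathit{cp}(G)\cup\mathit{cp}(G'),\qquad\mathit{cp}(G\,⅋\,G')=\{\mathcal B+\mathcal B'\mid\mathcal B\in\mathit{cp}(G),\ \mathcal B'\in\mathit{cp}(G')\}.$$

**Definition 4.1 (Fixpoint Operator).** For an interpretation $X$, write $X\models G\blacktriangleright\mathcal C$ if $\mathcal B+\mathcal C\in X$ for every component $\mathcal B$ of $G$, the new names being chosen outside $G$ and $\mathcal C$. We then call $\mathcal C$ an *output fact* of $G$. The interpretation $T_P(X)$ consists of all facts $H\theta+\mathcal C_1+\dots+\mathcal C_s$ such that $H\circ\!\!-\,G_1\otimes\cdots\otimes G_s$ is in $P$ and $X\models G_j\theta\blacktriangleright\mathcal C_j$ for all $j$.

**Proposition 4.2.** *$P\vdash G,\mathcal C$ holds if and only if $O(P)\models G\blacktriangleright\mathcal C$. Moreover, $O(P)$ is the least interpretation $X$ with $T_P(X)\subseteq X$.*

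*Proof.* Rule $bc$ applies only to facts. In whatever order the other rules are applied to $G,\mathcal C$, they end in axioms and, up to permutations of names, in the facts $\mathcal B+\mathcal C$ with $\mathcal B\in\mathit{cp}(G)$. This gives the first claim. The inclusion $T_P(O(P))\subseteq O(P)$ follows by $bc$, and minimality follows by induction on the height of proofs. □

### 4.2 The Immersion Ordering

A *link* is an atom $a\approx b$ with $a\ne b$. The *graph* of a fact has the constants and names of the fact as vertices, and one undirected edge for each occurrence of a link.

**Definition 4.3 (Immersion of Facts).** Let $N$ be a finite set of names. We write $\mathcal A\trianglelefteq_N\mathcal B$ if there is a permutation $\pi$ of names, fixing $N$ pointwise, such that:

- the atoms of $\mathcal A\pi$ other than links form a sub-multiset of $\mathcal B$;
- the occurrences of links $a\approx b$ in $\mathcal A\pi$ can be assigned pairwise edge-disjoint paths from $a$ to $b$ in the graph of $\mathcal B$.

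We write $\trianglelefteq$ for $\trianglelefteq_\emptyset$. The *denotation* $[\![I]\!]$ of a set $I$ of facts is its upward closure under $\trianglelefteq$.

**Theorem 4.4 (From Robertson and Seymour 2010).** *Let $\Gamma_1,\Gamma_2,\dots$ be finite multigraphs with vertices labelled in a well quasi-order. Then there are $i<j$ and an injection $f$ from the vertices of $\Gamma_i$ to those of $\Gamma_j$ such that the label of each $v$ is at most that of $f(v)$, and the edges $uv$ of $\Gamma_i$ can be assigned pairwise edge-disjoint paths from $f(u)$ to $f(v)$.*

**Proposition 4.5.**

1. *The relation $\trianglelefteq_N$ is a decidable well quasi-ordering that contains multiset inclusion.*
2. *Suppose $\mathcal A\trianglelefteq_N\mathcal B$, and each name of $\mathcal D$ either lies in $N$ or occurs in neither $\mathcal A$ nor $\mathcal B$. Then $\mathcal D+\mathcal A\trianglelefteq\mathcal D+\mathcal B$.*
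3. *If $P$ is a program with equality, then $[\![O(P)]\!]=O(P)$.*

*Proof.* (1) Substituting edge-disjoint paths for the edges of a path gives a trail, and a trail with distinct ends contains a path between them. Hence the relation is transitive. It clearly contains inclusion and is decidable by finite search.

Add to the graph of each fact an isolated vertex that records the multiplicities of the nullary atoms. Label every other vertex $a$ with the multiplicities of $a\approx a$ and of the atoms $p(a)$. Also give the extra vertex, each constant and each name in $N$ its own tag, and give all other names a common tag. Order the labels by equality of tags and componentwise comparison of multiplicities. This is a well quasi-order by Dickson's lemma, so Theorem 4.4 applies.

(2) The witnessing permutation maps names of $\mathcal A$ to names of $\mathcal B$. It can therefore be chosen to fix every name of $\mathcal D$. Then map $\mathcal D$ to itself.

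(3) Let $\mathcal A\trianglelefteq\mathcal B$ with $\mathcal A$ provable. The clauses *sym* and *trans* rewrite each assigned path into the corresponding link. The paths are edge-disjoint, so $\mathcal B$ rewrites to a fact that includes $\mathcal A\pi$. This fact is provable by weakening. □

**Example 4.6.** Let $P$ consist of *sym*, *trans* and

$$\mathit{src}(x)\ ⅋\ x\approx y\ ⅋\ \mathit{dst}(y)\ \circ\!\!-\ \top,$$

with no constants. For every $k\ge1$ the fact $\{\mathit{src}(a_0),a_0\approx a_1,\dots,a_{k-1}\approx a_k,\mathit{dst}(a_k)\}$ is provable, and all its $k$ links are needed. The evaluation of Bozzano et al., which compares facts by substitution and inclusion, therefore diverges. Under immersion, $O(P)$ is denoted by three facts:

$$\{\mathit{src}(a),a\approx b,\mathit{dst}(b)\},\quad\{\mathit{src}(a),a\approx a,\mathit{dst}(a)\},\quad\{\mathit{src}(a),a\approx b,a\approx b,\mathit{dst}(a)\}.$$

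Now consider the goal $(\mathit{src}(a)\,⅋\,\mathit{dst}(b))\ \&\ (\mathit{src}(b)\,⅋\,\mathit{dst}(c))$. Its conjuncts have the output facts $\{a\approx b\}$ and $\{b\approx c\}$. One of the $\trianglelefteq_{\{a,b,c\}}$-minimal output facts of the conjunction is the star $\{a\approx e,\ b\approx e,\ c\approx e\}$. It cannot be obtained by unifying parts of those two facts, so conjunction needs a new treatment. □

## 5 An Effective Semantics

We first show that output facts can be sought among graphs of bounded treewidth.

**Lemma 5.1 (Irrelevant Edge).** *There is a computable function $g$ with the following property. Let $\Gamma$ be a multigraph of treewidth greater than $g(n,k)$, and let $R$ be a set of at most $n$ vertices. Then $\Gamma$ has an edge $e$ such that any list of at most $k$ pairs of distinct vertices of $R$ that can be joined by edge-disjoint paths in $\Gamma$ can also be so joined in $\Gamma-e$.*

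*Proof.* See Appendix B. □

**Proposition 5.2.** *Let $I$ be a finite set of facts, $G$ a closed goal, and $N$ a finite set of names containing those of $G$. One can compute a finite set $\mathit{Out}_N(I,G)$ whose upward closure under $\trianglelefteq_N$ is*

$$U=\{\mathcal C\mid[\![I]\!]\models G\blacktriangleright\mathcal C\}.$$

*Proof.* The set $U$ is decidable, and it is upward closed by Proposition 4.5(2). Given a finite $J\subseteq U$, call $\mathcal C\in U$ a *witness* if no $\mathcal C'\in J$ satisfies $\mathcal C'\trianglelefteq_N\mathcal C$. Start from $J=\emptyset$ and add a witness as long as one exists. This process stops by Proposition 4.5(1). A witness that exists can be found by enumeration, so it suffices to decide existence.

Fix the components $\mathcal B_1,\dots,\mathcal B_r$ of $G$, with new names $Z$ disjoint from $N$. After renaming, we may restrict attention to witnesses that avoid $Z$. Let $m$ bound the number of atoms of every $\mathcal B_i$ and of every member of $I$. Suppose that $\mathcal C$ is a witness with as few atoms as possible. Then no proper sub-multiset of $\mathcal C$ is in $U$, since it would also be a witness.

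For each $i$, choose an immersion of some $\mathcal A_i\in I$ into $\mathcal B_i+\mathcal C$, with permutation $\pi_i$. Each immersion needs at most $m$ copies of any atom other than a link. So no such atom occurs more than $m$ times in $\mathcal C$.

Let $R$ be the set of vertices of the graph of $\mathcal C$ that occur in some $\mathcal B_i$ or $\mathcal A_i\pi_i$. Then $|R|\le4mr$. Remove the links of $\mathcal B_i$ from the paths of the $i$-th immersion. What remains is a family of at most $2m$ edge-disjoint nonempty paths in the graph of $\mathcal C$, with ends in $R$.

Suppose this graph has treewidth greater than $g(4mr,2m)$. Lemma 5.1 gives a single edge $e$ such that each of the $r$ families can be rerouted to avoid $e$. Putting back the links of $\mathcal B_i$ gives edge-disjoint trails, which contain the required paths. Hence $\mathcal C-e\in U$, a contradiction.

Thus, if a witness exists, there is one of treewidth at most $g(4mr,2m)$ in which every atom other than a link has multiplicity at most $m$. As in Proposition 4.5, such facts are described by multigraphs with vertex labels from a finite set.

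Being a witness is expressible on these graphs in monadic second order logic with quantification over edge sets. Indeed, a fixed fact is immersed if there are distinct vertices with suitable labels and pairwise disjoint edge sets connecting the required pairs. The finitely many ways of using the atoms of a fixed $\mathcal B_i$ give a finite disjunction. Satisfiability for this logic over finite labelled multigraphs of treewidth at most $k$ is decidable, uniformly in $k$ (see Courcelle and Engelfriet 2012). □

**Definition 5.3 (Symbolic Fixpoint Operator).** Let $I$ be a finite set of facts. For an instance $H\theta\circ\!\!-\,G_1\theta\otimes\cdots\otimes G_s\theta$ of a clause of $P$, let $N$ be its set of names. Consider all facts

$$H\theta+\mathcal C_1\pi_1+\dots+\mathcal C_s\pi_s,$$

where $\mathcal C_j\in\mathit{Out}_N(I,G_j\theta)$ and each permutation $\pi_j$ fixes $N$ pointwise. Up to renaming there are finitely many instances, and finitely many such facts for each. The set $S_P(I)$ is obtained by taking one representative of each.

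**Proposition 5.4.** *$S_P(I)$ is computable, and $S_P(I)\subseteq T_P([\![I]\!])\subseteq[\![S_P(I)]\!]$.*

*Proof.* Computability and the first inclusion follow from Proposition 5.2. For the second, let $H\theta+\sum_j\mathcal D_j\in T_P([\![I]\!])$. After renaming, the instance is one of the chosen representatives. For each $j$ there is $\mathcal C_j\in\mathit{Out}_N(I,G_j\theta)$ with $\mathcal C_j\trianglelefteq_N\mathcal D_j$, say by $\pi_j$. These immersions use disjoint parts of the sum. Therefore $H\theta+\sum_j\mathcal C_j\pi_j\trianglelefteq H\theta+\sum_j\mathcal D_j$. □

**Theorem 5.5 (Termination and Decidability).** *Given a program with equality $P$, one can compute a finite set $I$ such that $O(P)=[\![I]\!]$. Hence it is decidable, given $P$ and a closed goal $G$, whether $P\vdash G$. For fixed $P$, membership in $O(P)$ is decidable in polynomial time.*

*Proof.* Let $I_0=\emptyset$ and $I_{k+1}=I_k\cup S_P(I_k)$. By induction and Propositions 4.2, 4.5(3) and 5.4, we have $[\![I_k]\!]\subseteq O(P)$. The sets $[\![I_k]\!]$ form an increasing chain of upward-closed sets. By Proposition 4.5(1), the decidable condition $S_P(I_k)\subseteq[\![I_k]\!]$ therefore holds for some $k$. Then $T_P([\![I_k]\!])\subseteq[\![I_k]\!]$, and so $O(P)\subseteq[\![I_k]\!]$.

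A goal is provable exactly when all its components are. If $P$ is fixed, then so is $I$. To test whether a member of $I$ is immersed in a given fact, try the polynomially many images of its names. Each choice leaves an edge-disjoint paths problem with a bounded number of pairs, which is solvable in polynomial time (Robertson and Seymour 1995). □

## 6 Simulating Lossy Term Machines

We now turn to the lower bound. The equality clauses can rewire any data structure made of links. We construct structures that, when a clause reads them, can only have been damaged in one controlled way.

### 6.1 Term Machines

**Definition 6.1 (Term Machines).** A *term machine* has finitely many sorts $\sigma$, each with a positive integer *weight* $w(\sigma)$, and finitely many symbols $f:\sigma_1\times\dots\times\sigma_k\to\sigma$. One sort, $\mathsf{conf}$, is never an argument sort. Its symbols are *states* and its ground terms are *configurations*.

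The machine has finitely many rules $l\to r$, where $l$ and $r$ are non-variable terms of sort $\mathsf{conf}$ with the same set of variables. It is *linear* if no variable occurs twice in one side of a rule. A *step* leads from $l\rho$ to $r\rho$, for a ground substitution $\rho$.

A *loss* replaces a subterm $t$ of sort $\sigma$ by a proper subterm $t'$ of $t$ of the same sort, provided that every subterm on the way from $t$ to $t'$ has a sort of weight at least $w(\sigma)$. We write $u'\sqsubseteq u$ if $u'$ is obtained from $u$ by zero or more losses. An *exact run* is a sequence of steps. A *lossy run* is a sequence of steps and losses.

Weights are written in unary. Repeated variables are convenient, and they can be eliminated.

**Lemma 6.2 (Linearization).** *From a machine $M$ one can construct in polynomial time a linear machine $M'$, with additional sorts and symbols, such that for all configurations $t_0,t_1$ of $M$:*

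1. *if $M$ has an exact run from $t_0$ to $t_1$, so does $M'$;*
2. *if $M'$ has a lossy run from $t_0$ to $t_1$, so does $M$.*

*Proof.* See Appendix B. □

### 6.2 The Encoding in LO

Fix a linear machine $M$. Identify its symbols, states included, with $1,\dots,\kappa$. Let $W$ be one more than the largest weight, let $d$ be the maximum of $3$ and all arities, and let $\mu=3W+\kappa$. We use no constants and a single unary predicate $p$.

**Definition 6.3 (Encoding of Terms).** The *gadget* of $f$ on the vertices $y_0,\dots,y_d$ is

$$\sum_{i=0}^d\mu\cdot p(y_i)\ +\ (W+f)\cdot(y_0\approx y_1)\ +\ (W+\kappa-f)\cdot(y_1\approx y_2)\ +\ \sum_{i=3}^dW\cdot(y_{i-1}\approx y_i).$$

Let $t$ be a non-variable linear term. Its encoding $\ulcorner t\urcorner$ has one gadget, on vertices of its own, for each occurrence of a symbol. Consider an occurrence with vertices $y_0,\dots,y_d$.

- If its $j$-th argument is a non-variable term of sort $\sigma$, whose top gadget has first vertex $y_0'$, we add $w(\sigma)$ copies of $y_0'\approx y_j$. These copies form a *cable*.
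- If its $j$-th argument is a variable $X$, we take $X$ itself as the vertex $y_j$.

Vertices are distinct names when the encoding is used as a fact, and distinct variables when it is used in a clause.

We will use three properties of this encoding.

- **(G1)** Every gadget has $dW+\kappa$ links. Consecutive vertices of a gadget are joined by at least $W$ links, whereas a cable has fewer than $W$.
- **(G2)** An isomorphism between the graphs of two gadgets preserves the symbol and the index of each vertex. This holds because the first multiplicity is $W+f>W$ and the last is $W$.
- **(G3)** Each vertex lies on at most one cable and has degree less than $\mu$. Merging parallel edges turns the graph of $\ulcorner t\urcorner$ into a tree.

For a configuration $t_1$, let $P(M,t_1)$ be the rewrite program with the clauses

$$\ulcorner l\urcorner\ \circ\!\!-\ \forall\bar z.\ulcorner r\urcorner\quad\text{for each rule }l\to r,\qquad\qquad\ulcorner t_1\urcorner\ \circ\!\!-\ \top .$$

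The two sides of the first clause share exactly the variables of the rule, and $\bar z$ lists the other vertices of $\ulcorner r\urcorner$.

The next notion covers everything that the equality clauses can do.

**Definition 6.4 (Routing).** A fact $\mathcal B$ is *routed* in $\mathcal A$ if the atom occurrences of $\mathcal B$ can be assigned pairwise disjoint sets of atom occurrences of $\mathcal A$, called *routes*, as follows:

- a link $a\approx b$ receives the links of a path from $a$ to $b$;
- an atom $p(b)$ receives an atom $p(a)$ and the links of a possibly empty path from $a$ to $b$;
- an atom $a\approx a$ receives nothing.

Rewriting $\mathcal B$ by an equality clause keeps it routed in $\mathcal A$. For *trans* and *subst*, concatenate the two routes and shorten the resulting trail to a path.

*Debris* is a fact obtained from a sum of name-disjoint encodings of ground terms by deleting some gadgets together with their cables. All gadgets of states must be among those deleted.

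For a ground term $u$ and a name $b$, let $\ulcorner u\urcorner_b$ be $\ulcorner u\urcorner$ together with a cable from its top gadget to $b$, of size equal to the weight of the sort of $u$. Then, for an injective naming $\theta$ of the vertices of $\ulcorner l\urcorner$,

$$\ulcorner l\rho\urcorner=\ulcorner l\urcorner\theta+\sum_X\ulcorner X\rho\urcorner_{X\theta},\tag{$*$}$$

where $X$ ranges over the variables of $l$.

**Lemma 6.5.** *Let $\mathcal A=\ulcorner t\urcorner+\mathcal J$, where $t$ is a configuration and $\mathcal J$ is debris sharing no name with $\ulcorner t\urcorner$. Let $l$ be a non-variable linear term of sort $\mathsf{conf}$, and suppose that $\ulcorner l\urcorner\theta+\mathcal C$ is routed in $\mathcal A$. Then there is a substitution $\rho$ with the following properties.*

1. *$l\rho\sqsubseteq t$.*
2. *Let $l\to r$ be a rule, and extend $\theta$ to the other vertices of $\ulcorner r\urcorner$ by distinct names outside $\mathcal A$ and $\mathcal C$. Then $\ulcorner r\urcorner\theta+\mathcal C$ is routed in $\ulcorner r\rho\urcorner+\mathcal J'$, for some debris $\mathcal J'$ sharing no name with $\ulcorner r\rho\urcorner$.*

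*Proof.* *Step 1: $\theta$ is injective.* Each vertex $y$ of $\ulcorner l\urcorner$ needs $\mu$ atoms $p(y\theta)$, so $y\theta$ is a name of $\mathcal A$. For a name $b$ of $\mathcal A$, at most $\mu$ atoms $p(b)$ have an empty path, and by (G3) fewer than $\mu$ have a nonempty one. So $b$ cannot serve two vertices.

*Step 2: gadgets are matched exactly.* Each cable of $\mathcal A$ is an edge cut with fewer than $W$ edges. The images of consecutive vertices of a gadget of $\ulcorner l\urcorner$ are joined by at least $W$ edge-disjoint paths, so no cable separates them. Hence the whole gadget is mapped into one gadget of $\mathcal A$. By (G3), the routes of its links stay inside that gadget.

The two gadgets have equally many vertices and equally many links. Every route is therefore a single link, all links are used, and $\theta$ is an isomorphism between them. By (G2) it preserves the symbol and the indices. Call these gadgets of $\mathcal A$ *matched*.

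*Step 3: cables yield losses.* The only state gadget of $\mathcal A$ is the top gadget of $\ulcorner t\urcorner$, so the top of $l$ is matched with the top of $t$. Proceed downwards in $l$. Suppose an occurrence in $l$ is matched with an occurrence $e$ in $t$, and its $j$-th argument is a non-variable term of sort $\sigma$. Let $e'$ be matched with the top of that argument.

There are $w(\sigma)$ edge-disjoint routes from vertex $j$ of $e$ to vertex $0$ of $e'$. The links of the gadget of $e$ are already used, so these routes leave by the cable at vertex $j$. Thus $e'$ lies within the $j$-th argument of $e$. By (G3), every route crosses every cable between $e$ and $e'$, so each of these cables has at least $w(\sigma)$ links. The subterm at $e'$ has sort $\sigma$. Hence it either is the $j$-th argument of $e$ or arises from that argument by a loss.

If the $j$-th argument in $l$ is instead a variable $X$, let $X\rho$ be the $j$-th argument of $e$. Performing the losses just found gives $l\rho\sqsubseteq t$. The subterms $X\rho$ occupy disjoint parts of $t$ and contain no matched occurrence.

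*Step 4: the skipped parts are cut off.* In Step 3, the cable at vertex $j$ of $e$ and the cable at vertex $0$ of $e'$ each have exactly $w(\sigma)$ links, so they are used up. Consequently the links of $\ulcorner l\urcorner\theta$ use every link of $\mathcal A$ that touches a matched gadget, except for the cables at the names $X\theta$. At any other name of a matched gadget, the $\mu$ atoms $p$ of $\ulcorner l\urcorner\theta$ have empty paths, and so they use up the atoms $p$ at that name.

Let $\mathcal J'$ consist of the gadgets of $\mathcal A$ that are neither matched nor part of some $\ulcorner X\rho\urcorner$, with the cables between them. This is debris. The remaining routes show that

$$\mathcal C+\sum_X\mu\cdot p(X\theta)\quad\text{is routed in}\quad\mathcal J'+\sum_X\bigl(\ulcorner X\rho\urcorner_{X\theta}+\mu\cdot p(X\theta)\bigr).$$

Add the other atoms of $\ulcorner r\urcorner\theta$ to both sides, each routed by itself. By $(*)$ for $r$, this is the second claim. □

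**Proposition 6.6.** *Let $M$ be linear and let $E$ be any set of equality clauses.*

1. *If $M$ has an exact run from $t_0$ to $t_1$, then $P(M,t_1)\cup E\vdash\ulcorner t_0\urcorner$.*
2. *If $P(M,t_1)\cup E\vdash\ulcorner t_0\urcorner$, then $M$ has a lossy run from $t_0$ to $t_1$.*

*Proof.* (1) By $(*)$, the clause for $l\to r$ rewrites $\ulcorner l\rho\urcorner$ into $\ulcorner r\rho\urcorner$. The clause with $\top$ completes the proof.

(2) A proof is a sequence of rewritings that ends with the clause for $\top$. After renaming, each name introduced for a quantifier differs from all names used earlier. We claim that every fact in the sequence is routed in some $\ulcorner t\urcorner+\mathcal J$ as in Lemma 6.5, where $t$ is reachable from $t_0$ by a lossy run and only names already used occur. This holds initially with $\mathcal J=\epsilon$. Equality clauses preserve it, and the clauses for rules preserve it by Lemma 6.5. At the last fact, the first claim of that lemma, with $l=t_1$, gives $t_1\sqsubseteq t$. □

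## 7 A Lower Bound for Provability

### 7.1 Buchholz's Hydras

A *forest* is a finite ordered forest with nodes labelled by natural numbers. We write $0$ for the empty forest, $+$ for concatenation, and $D_vb$ for the tree with root label $v$ and subforest $b$. A *hydra* is a forest all of whose roots have label $0$.

A *spine* $K$ is a list of pairs $(c,v)$, each consisting of a forest and a label. The empty spine is $\Box$. A spine acts as a context along the rightmost branch:

$$\Box[x]=x,\qquad(K\cdot(c,v))[x]=K[c+D_vx].$$

The *labels of $K$* are the second components of its pairs.

**Definition 7.1 (Hydra Moves).** For a hydra $a\ne0$ and $n\in\mathbb N$, the hydra $a[n]$ is determined by the rightmost leaf of $a$.

- If $a=b+D_00$, then $a[n]=b$.
- If $a=K[c+D_v(b+D_00)]$, then $a[n]=K[c+(D_vb)\cdot(n+1)]$, with $n+1$ copies of $D_vb$.
- If $a=K[c+D_vL[b+D_{u+1}0]]$, where $v\le u$ and all labels of the spine $L$ exceed $u$, then $a[n]=K[c+D_vL[b+D_uL[b+D_00]]]$.

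Set $h_0(n)=n$ and $h_a(n)=h_{a[n]}(n+1)$.

Below, $\mathrm{ID}_\nu$ is the theory of $\nu$-times iterated inductive definitions, and $D_\nu^n$ denotes $n$ applications of $D_\nu$.

**Theorem 7.2 (From Buchholz 1987, Theorem I and Section 4).** *Every sequence of moves from a hydra reaches $0$, so each $h_a$ is total. If $\nu$ is finite and $\mathrm{ID}_\nu$ proves $\forall n\exists k\,\varphi(n,k)$ with $\varphi\in\Sigma^0_1$, then for all sufficiently large $n$ there is $k<h_{D_0D_\nu^n0}(1)$ such that $\varphi(n,k)$ holds.*

We also use the fact that every $\Pi^0_2$ theorem of $\Pi^1_1\text{-CA}_0$ is provable in $\mathrm{ID}_\nu$ for some finite $\nu$ (see Buchholz et al. 1981).

A *gap embedding* of a forest $a$ into a forest $b$ is an injection $f$ on nodes such that:

- $f$ preserves labels and the preorder (depth-first, left-to-right) enumeration;
- $x$ is an ancestor of $y$ if and only if $f(x)$ is an ancestor of $f(y)$;
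- if $x$ is the parent of $y$, every node strictly between $f(x)$ and $f(y)$ has a label at least that of $y$.

**Lemma 7.3 (Monotonicity).** *If the hydra $a$ has a gap embedding into the hydra $b$ and $1\le m\le n$, then $h_a(m)\le h_b(n)$.*

*Proof.* See Appendix B. □

### 7.2 A Reversible Hydra Machine

Fix a bound $\nu$ on the labels. We use the following sorts, for $0\le j\le v\le\nu$.

| Sort | Weight | Symbols |
|---|---|---|
| $\mathsf N$ | $\nu+2$ | $0$, and a successor written $n+1$ |
| $\mathsf F$ | $\nu+2$ | $0$, and for each $v$ a symbol $+:\mathsf F\times\mathsf T_v\to\mathsf F$ |
| $\mathsf T_v$ | $v+1$ | $D_v:\mathsf F\to\mathsf T_v$ |
| $\mathsf S_j$ | $\nu+2$ | $\Box$, and $\mathit{push}_{j,v}:\mathsf S_{j,v}\to\mathsf S_j$ |
| $\mathsf S_{j,v}$ | $v+1$ | $\mathit{pair}_{j,v}:\mathsf S_j\times\mathsf F\to\mathsf S_{j,v}$ |

We write $K\cdot(c,v)$ for $\mathit{push}_{j,v}(\mathit{pair}_{j,v}(K,c))$. The ground terms of sort $\mathsf F$ are the forests, and those of sort $\mathsf S_j$ are the spines whose labels are at least $j$. The weights allow only the following losses.

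- At $\mathsf N$, a number decreases.
- At $\mathsf F$, some sibling trees are deleted.
- At $\mathsf T_v$, a tree is replaced by a subtree with the same root label $v$, and all labels in between are at least $v$.
- At $\mathsf S_{j,v}$, a spine $K$ changes in such a way that every $K[x]$ undergoes a loss of the previous kind.

No loss is possible at $\mathsf S_j$. After each loss in a forest, the new forest has a gap embedding into the old one, and a hydra remains a hydra.

The states are listed below, for $v\le\nu$ and $u<\nu$. The variable $K$ has sort $\mathsf S_0$, the variables $L,L'$ have sort $\mathsf S_{u+1}$, the variables $b,c,x$ have sort $\mathsf F$, and $i,n$ have sort $\mathsf N$. Each configuration *denotes* a forest and a number.

| Configuration | Forest | Number |
|---|---|---|
| $\mathit{main}(K,x,n)$ | $K[x]$ | $n$ |
| $\mathit{rep}_v(K,c,b,i,n)$ | $K[c+(D_vb)\cdot(i+2)]$ | $n+1$ |
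| $\mathit{scan}_u(K,L,x,n)$ | $K[L[x]]$ | $n$ |
| $\mathit{graft}_u(K,L,b,L',x,n)$ | $K[L[b+D_uL'[x]]]$ | $n$ |

The machine has the following rules, each in both directions.

$$\begin{array}{rrcll}
1.&\mathit{main}(K,c+D_vx,n)&\leftrightarrow&\mathit{main}(K\cdot(c,v),x,n)\\
2.&\mathit{main}(\Box,x+D_00,n)&\leftrightarrow&\mathit{main}(\Box,x,n+1)\\
3.&\mathit{main}(K,c+D_v(b+D_00),n)&\leftrightarrow&\mathit{rep}_v(K,c,b,n,n)\\
4.&\mathit{rep}_v(K,c,b,i+1,n)&\leftrightarrow&\mathit{rep}_v(K,c+D_vb,b,i,n)\\
5.&\mathit{rep}_v(K,c,b,0,n)&\leftrightarrow&\mathit{main}(K,c+D_vb+D_vb,n+1)\\
6.&\mathit{main}(K,x,n)&\leftrightarrow&\mathit{scan}_u(K,\Box,x,n)\\
7.&\mathit{scan}_u(K,L,c+D_vx,n)&\leftrightarrow&\mathit{scan}_u(K,L\cdot(c,v),x,n)&(v>u)\\
8.&\mathit{scan}_u(K\cdot(c,v),L,b+D_{u+1}0,n)&\leftrightarrow&\mathit{graft}_u(K\cdot(c,v),L,b,L,b+D_00,n+1)&(v\le u)\\
9.&\mathit{graft}_u(K,L,b,L'\cdot(c,v),x,n)&\leftrightarrow&\mathit{graft}_u(K,L,b,L',c+D_vx,n)&(v>u)\\
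10.&\mathit{graft}_u(K,L,b,\Box,x,n)&\leftrightarrow&\mathit{scan}_u(K,L,b+D_ux,n)
\end{array}$$

If a configuration denotes a hydra $a$ and a number $n$, its *value* is $h_a(n+1)-1$. The machine has three properties.

**(M1)** *Steps preserve the value.* The two sides of rules 1, 4–7, 9 and 10 have the same denotation. In rules 2, 3 and 8, one side denotes a hydra if and only if the other does. In that case the left side denotes some $(a,n)$ and the right side denotes $(a[n+1],n+1)$. For rule 8, the sort of $L$ guarantees the side condition of Definition 7.1. The values agree by the definition of $h$.

**(M2)** *Losses do not increase the value.* A loss in an argument causes zero or more losses in the denoted forest, and it does not increase the denoted number. Now apply Lemma 7.3 to each of these losses.

**(M3)** *For every hydra $a$ with labels at most $\nu$, there are exact runs in both directions between $\mathit{main}(\Box,a,0)$ and $\mathit{main}(\Box,0,h_a(1)-1)$.* Rule 1 moves the focus along the rightmost branch. The three cases of Definition 7.1 are then executed by rule 2, by rules 3–5, and by rules 6–10, respectively. Hence $\mathit{main}(\Box,a',n)$ leads to $\mathit{main}(\Box,a'[n+1],n+1)$ for every hydra $a'\ne0$ with labels at most $\nu$. By Theorem 7.2, iterating this reaches the empty forest. The final number is given by (M1), and the run can be reversed.

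### 7.3 The Reduction

Our counter machines are deterministic and have increments, decrements and zero tests. They start with all counters at zero, and we may assume that they clear their counters before halting. The *space* of a run is the largest sum of the counters along it.

**Theorem 7.4.** *Given a hydra $a$, with labels in unary, and a counter machine $Q$, one can construct in polynomial time a rewrite program $P$ and a fact $\mathcal A$, over $\approx$ and one unary predicate, such that for every set $E$ of equality clauses*

$$P\cup E\vdash\mathcal A\quad\text{if and only if}\quad Q\text{ halts in space less than }h_a(1).$$

*Proof.* Let $\nu$ be the largest label of $a$, and let $B=h_a(1)-1$. The term machine $M$ contains two copies of the states and rules of Section 7.2. We mark the states of the second copy with a prime.

For each state $q$ of $Q$, the machine $M$ also has a state $q(n,\bar c)$ with arguments of sort $\mathsf N$. The arguments $\bar c$ hold the counters and $n$ holds a budget. An increment moves one unit from $n$ to the counter, and a decrement moves it back. A zero test matches the counter against $0$. The three parts are joined by

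$$\mathit{main}(\Box,0,n)\to q_{\mathrm{start}}(n,\bar0),\qquad q_{\mathrm{halt}}(n,\bar0)\to\mathit{main}'(\Box,0,n).$$

Let $t_0=\mathit{main}(\Box,a,0)$ and $t_1=\mathit{main}'(\Box,a,0)$. If $Q$ halts in space at most $B$, then (M3) gives an exact run from $t_0$ to $t_1$.

Conversely, consider a lossy run from $t_0$ to $t_1$. Define the value of $q(n,\bar c)$ as $n+\sum_ic_i$. By (M1) and (M2), all steps preserve the value and no loss increases it. Both $t_0$ and $t_1$ have value $B$, so the value is constant along the run. Any loss in a configuration $q(n,\bar c)$ strictly decreases the value. The middle part of the run is therefore exact, and it is a halting run of $Q$ in space at most $B$.

Let $M'$ be given by Lemma 6.2, and take $P=P(M',t_1)$ and $\mathcal A=\ulcorner t_0\urcorner$. By that lemma and Proposition 6.6, an exact run of $M$ yields a proof, and a proof yields a lossy run of $M$. □

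**Theorem 7.5 (Lower Bound).** *Fix any set $E$ of equality clauses that contains sym and trans. Consider provability of facts from programs $P\cup E$, where $P$ is a rewrite program over $\approx$ and one unary predicate. No algorithm that decides this problem is provably total in $\Pi^1_1\text{-CA}_0$. In particular, the problem is not decidable in time bounded by a provably total recursive function of $\Pi^1_1\text{-CA}_0$, and it is not in $\mathbf F_{\varepsilon_0}$.*

*Proof.* Suppose that some deciding algorithm is provably total. Its totality is a $\Pi^0_2$ sentence, so it is provable in $\mathrm{ID}_\nu$ for some finite $\nu\ge1$. Put $a_n=D_0D_\nu^n0$. Fix a primitive recursive enumeration $Q_0,Q_1,\dots$ of counter machines in which each machine occurs infinitely often. Write $Q(n)$ for the machine that loads $n$ into its first counter and then runs $Q$.

Define a counter machine $R$ as follows. On input $n$, it builds the instance of Theorem 7.4 for $a_n$ and $Q_n(n)$, and runs the algorithm on it. It then halts if the answer is "unprovable" and loops otherwise, using no further space.

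The theory $\mathrm{ID}_\nu$ proves that for every $n$ there is $k$ such that $R(n)$ obtains the answer in space at most $k$. By Theorem 7.2, this space is less than $h_{a_n}(1)$ for all large $n$. Choose such an $n$ with $Q_n=R$. By Theorem 7.4, the instance is provable if and only if $R(n)$ halts. By construction, $R(n)$ halts if and only if the instance is unprovable. This is a contradiction.

An algorithm with a provably total time bound becomes provably total when it is equipped with a clock. Finally, the time bounds that define $\mathbf F_{\varepsilon_0}$ are provably total in $\Pi^1_1\text{-CA}_0$. □

## 8 Variants of the Equality Clauses

Theorem 5.5 uses one binary predicate and two axioms. The encoding of Section 6 shows that each of these hypotheses is needed.

**Theorem 8.1.** *Provability is undecidable for rewrite programs with one unary predicate in each of the following settings:*

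1. *there is one binary predicate, and programs contain refl, sym and subst;*
2. *there is one binary predicate, and programs contain refl, trans and subst;*
3. *there are two binary predicates $\approx_1,\approx_2$, and programs contain the four clauses of Definition 3.3 for each of them separately.*

*Proof.* A counter machine, written as in Theorem 7.4 but without the budget, is a linear term machine. Exact reachability for linear machines is therefore undecidable. We use the program $P(M,t_1)$ together with the listed clauses. In the third setting, gadgets use $\approx_1$ and cables use $\approx_2$.

In the proof of Proposition 6.6, the route of every link can now be kept in a special form. In the first setting it is a single link. In the second it is a directed path, reading $a\approx b$ as an arc from $a$ to $b$. In the third it consists of links with the same predicate as the routed link. The available equality clauses preserve these forms, and so does Lemma 6.5, which keeps old routes and routes new atoms by themselves.

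In each setting, a route in Step 3 of that lemma cannot pass through an intermediate gadget. This is immediate in the first. In the second, the route would have to go from a vertex $j\ge1$ of that gadget to its vertex $0$, against the direction of the links. In the third, it would have to use a link $\approx_1$.

Hence Step 3 produces no losses, and $l\rho=t$. Provability is thus equivalent to the existence of an exact run. □

## 9 Conclusions

Linear transitivity and weakening generate the immersion ordering. This connection extends the bottom-up evaluation of monadic LO$_\forall$ to programs with equality, whose configurations are arbitrary multigraphs. The resulting problem is decidable, and it is polynomial for each fixed program. With the program as input, it admits no time bound that is provably total in $\Pi^1_1\text{-CA}_0$.

We have not proved a matching upper bound. Our reduction uses only tree-like graphs, so it may not exhaust the fragment. Krombholz and Rathjen (2020) outline a proof of the immersion theorem in an extension of $\Pi^1_1\text{-CA}_0$ by induction and bar induction principles, and their analysis is a natural starting point for such a bound. It would also be useful to know which other linear axioms for a binary predicate preserve decidability.

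## Appendix A: Some Notations

**Multisets.** All multisets are finite. We write $\epsilon$ for the empty multiset, $+$ for multiset sum, and $k\cdot A$ for $k$ copies of $A$. Substitutions and permutations are written on the right. Permutations of names leave constants fixed.

**Graphs.** Graphs are finite and may have parallel edges. A *trail* repeats no edge, and a *path* repeats no vertex. The *line graph* of $\Gamma$ has the edges of $\Gamma$ as vertices, two of them being adjacent when they share an end.

**Orderings.** A quasi-order $\le$ is a *well quasi-ordering* if every infinite sequence has indices $i<j$ with $x_i\le x_j$. Every increasing chain of upward-closed sets is then eventually constant.

## Appendix B: Proofs of Some Lemmas

**Proof of Lemma 5.1.** We use the following form of the irrelevant vertex theorem (Robertson and Seymour 1995, 2012; for an explicit bound see Cavallaro et al. 2026, Theorem 1.3 with $d=0$).

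> There is a computable function $g_0$ such that, if a graph $\Lambda$ has treewidth greater than $g_0(t)$ and $T$ is a set of at most $t$ vertices, then some vertex $v\notin T$ has this property: every family of disjoint pairs from $T$ that can be joined by vertex-disjoint paths in $\Lambda$ can also be so joined in $\Lambda-v$.

Attach $k$ new pendant edges to each vertex of $R$. Let $\Lambda$ be the line graph of the result, and let $T$ be the set of new edges. In a tree decomposition of $\Lambda$, replace each edge in a bag by its two ends. The edges at any vertex form a clique of $\Lambda$, so the bags containing that vertex remain connected. After adding bags for isolated vertices, this shows $\mathrm{tw}(\Gamma)\le2\,\mathrm{tw}(\Lambda)+1$.

Set $g(n,k)=2g_0(nk)+1$. The theorem then gives a vertex of $\Lambda$ outside $T$, that is, an edge $e$ of $\Gamma$.

Given at most $k$ edge-disjoint paths between vertices of $R$, extend them at both ends by distinct pendant edges. They become vertex-disjoint paths of $\Lambda$ with ends in $T$, and can be rerouted in $\Lambda-e$. The new paths are pairwise disjoint connected sets of edges. Each contains a path of $\Gamma-e$ between the required vertices. □

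**Proof of Lemma 6.2.** We first build a linear routine that copies a term, using a stack in the manner of the zipper (Huet 1997).

For each sort $\tau\ne\mathsf{conf}$, add a sort $\tau^*$ of the same weight and a constant $\bullet_\tau:\tau^*$. For each symbol $f:\tau_1\times\dots\times\tau_k\to\tau$ other than a state, and each $j\le k$, add a symbol $f_j$ of result sort $\tau_j^*$. Its arguments are $(\bar y_{<j},\bar z_{<j},\bar x_{>j},S)$, where $x_i,y_i,z_i$ have sort $\tau_i$ and $S$ has sort $\tau^*$.

The routine has states $\mathit{down}$ and $\mathit{up}$ for each sort, and the following rules. Further arguments of the states are carried along unchanged.

$$\begin{array}{rcll}
\mathit{down}(f,S)&\to&\mathit{up}(f,f,S)&(k=0)\\
\mathit{down}(f(\bar x),S)&\to&\mathit{down}(x_1,f_1(\bar x_{>1},S))&(k>0)\\
\mathit{up}(y_j,z_j,f_j(\bar y_{<j},\bar z_{<j},\bar x_{>j},S))&\to&\mathit{down}(x_{j+1},f_{j+1}(\bar y_{\le j},\bar z_{\le j},\bar x_{>j+1},S))&(j<k)\\
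\mathit{up}(y_k,z_k,f_k(\bar y_{<k},\bar z_{<k},S))&\to&\mathit{up}(f(\bar y),f(\bar z),S)
\end{array}$$

By induction on $t$, there is an exact run from $\mathit{down}(t,S)$ to $\mathit{up}(t,t,S)$.

A stack $S$ determines two contexts $S^1$ and $S^2$. Both are empty for $\bullet_\tau$. For $S'=f_j(\bar y,\bar z,\bar x,S)$ we put

$$S'^1[t]=S^1[f(\bar y,t,\bar x)],\qquad S'^2[t]=S^2[f(\bar z,t,\bar x)].$$

The two *views* of $\mathit{down}(x,S)$ are $S^1[x]$ and $S^2[x]$. Those of $\mathit{up}(y,z,S)$ are $S^1[y]$ and $S^2[z]$. Every rule preserves both views.

A loss at an old sort causes at most one loss in each view. A loss at a sort $\tau^*$ removes a segment of the stack whose sorts all have weight at least $w(\tau)$. In each view, this replaces a subterm of sort $\tau$ by one of its own subterms of sort $\tau$, through sorts of the same weights. This is again a loss. So both views can only decrease under $\sqsubseteq$, in whichever direction the rules are used. We obtain two routines.

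- *Copy.* A lossy run from $\mathit{down}(x,\bullet)$ to $\mathit{up}(y,z,\bullet)$ has $y\sqsubseteq x$ and $z\sqsubseteq x$.
- *Merge.* With the rules reversed, a lossy run from $\mathit{up}(y,z,\bullet)$ to $\mathit{down}(x,\bullet)$ has $x\sqsubseteq y$ and $x\sqsubseteq z$.

Both routines have an exact run with $x=y=z$.

Now replace each rule $l\to r$ by a chain with private states, which does the following.

1. It matches $l$, with all variable occurrences renamed apart, and stores the matched terms.
2. It merges the terms that belong to the same variable.
3. It copies each result as often as $r$ requires.
4. It builds $r$ from the stored terms.

All new rules are linear, and the construction is polynomial. An exact step of $M$ becomes an exact passage through the chain.

Conversely, consider a lossy passage from $t$ to $t'$. Let $\rho$ give the stored values between phases 2 and 3. The properties of the two routines yield $l\rho\sqsubseteq t$ and $t'\sqsubseteq r\rho$, so $M$ has a lossy run from $t$ to $t'$. Every lossy run of $M'$ between configurations of $M$ consists of such passages and of losses in configurations of $M$. □

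**Proof of Lemma 7.3.** Let $b_0=b$ and $b_{j+1}=b_j[n+j]$, until $0$ is reached. Then $h_b(n)=h_{b_j}(n+j)$ for every $j$. We argue by induction on the length of this sequence.

A *prefix* of a forest is the forest formed by an initial segment of its preorder enumeration. A move deletes or relabels the last node, and adds nodes only after all the others. So every proper prefix of $b_j$ is a prefix of $b_{j+1}$. Since the sequence ends in $0$, we obtain:

$$\text{every prefix of }b_j\text{ equals }b_{j'}\text{ for some }j'\ge j.\tag{$\dagger$}$$

If $a=0$, then $h_a(m)=m\le n\le h_b(n)$. Otherwise it suffices to embed either $a[m]$ into $b_1$, or $a$ into some $b_j$ with $j\ge1$. In both situations the induction hypothesis gives the claim.

Let $f$ be the given embedding and $x'$ the last node of $b$. If $x'$ is not in the image of $f$, then $f$ embeds $a$ into $b_1$. Otherwise $x'=f(x)$, where $x$ is the last node of $a$. There are four cases.

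- *$x'$ has label $0$ and is a root.* Then $x$ is a root. Deleting both gives an embedding of $a[m]$ into $b_1$.

- *$x'$ has label $0$ and its parent is $f(y)$ for some $y$.* Then $y$ is the parent of $x$. After deleting $x$ and $x'$, the moves make $m+1$ copies of the tree at $y$ and $n+1\ge m+1$ copies of the tree at $f(y)$. Map the $i$-th copy into the $i$-th copy as $f$ does, and keep $f$ elsewhere. This embeds $a[m]$ into $b_1$.

- *$x'$ has label $0$ and its parent $y'$ is not in the image.* Since $n\ge1$, the forest $b_1$ contains a second copy $y''$ of $y'$. It therefore has a prefix consisting of $b$ without $x'$, followed by $y''$ as a leaf. By $(\dagger)$, this prefix is some $b_j$ with $j\ge1$.

  If $y''$ has label $u+1$, the next move relabels it to $u$ and adds descendants. By $(\dagger)$, the same prefix with label $u$ at $y''$ occurs later. Repeating this, we may assume that $y''$ has label $0$.

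  The proper ancestors of $y''$ are those of $x'$ except $y'$, and the gap condition is vacuous for label $0$. Redirecting $x$ to $y''$ thus embeds $a$ into $b_j$.

- *$x'$ has label $u+1$.* Let $y$ be the nearest ancestor of $x$ with label at most $u$. All nodes below $y$ on the way to $x$, including $x$, have labels greater than $u$. By the gap condition, so do all nodes strictly between $f(y)$ and $x'$. Hence $f(y)$ is the nearest ancestor of $x'$ with label at most $u$.

  The moves relabel $x$ and $x'$ to $u$. Below them they attach copies of the proper descendants of $y$ and of $f(y)$, respectively, in which the copies of $x$ and $x'$ have label $0$. Extend $f$ by sending the copy of each $z$ to the copy of $f(z)$.

  Labels, preorder and ancestry are preserved. The gap condition for $x$ has become weaker. The gap above the copy of $f(z)$ is a copy of the gap above $f(z)$, and the label of the copy of $z$ is at most that of $z$. So the extension embeds $a[m]$ into $b_1$. □
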